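\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\US}{\underline{\mathcal{U}}^-}
\newcommand{\XS}{\underline{\mathcal{X}}^-}
\newcommand{\YS}{\underline{\mathcal{Y}}^-}
\newcommand{\su}{\underline{u}}
\newcommand{\sv}{\underline{v}}
\newcommand{\sw}{\underline{w}}
\newcommand{\sx}{\underline{x}}
\newcommand{\Pin}{\mathcal{P}_{\mathrm{in}}^-}
\newcommand{\Pstate}{\mathcal{P}_{\mathrm{state}}^-}
\newcommand{\Pout}{\mathcal{P}_{\mathrm{out}}^-}
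\newcommand{\StochSol}{\mathcal{S}^{\mathrm{stoch}}}
\newcommand{\StochOut}{\mathcal{O}^{\mathrm{stoch}}}

\title{A short proof of generic fading memory for state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega and Rossmannek proved that a state-space system with a compact space of state sequences has fading memory, and a constant number of solutions, at generic inputs. We give a self-contained proof of about half a page. It needs no attractor theory and no continuity theorem for set-valued maps, and it removes the hypothesis that the input and output sequence spaces are Polish. The same argument gives generic fading memory in the stochastic setting. As a by-product, for Polish input sequence spaces we determine exactly where fading memory holds when some input has finitely many solutions. This proves a conjecture of Ortega and Rossmannek under the hypotheses of their theorem.
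\end{abstract}

\section{Introduction}

A state-space system turns a time series of inputs into a time series of states through a recursion $x_t=f(x_{t-1},u_t)$. Such systems underlie recurrent neural networks and reservoir computing, where two properties express that a model responds reliably to its data. The echo state property (ESP) asks that the input history determine the states \cite{Jaeger}. Fading memory asks that the remote part of that history have little influence on them \cite{BoydChua}.

Without the ESP, one input may have several solutions \cite{Ceni}, and fading memory is expressed as continuity of the set of solutions as a function of the input. This point of view is due to Manjunath \cite{Manjunath}. The main theorem of Ortega and Rossmannek \cite[Theorem 2.2]{OR} says that, under a compactness hypothesis, \emph{fading memory holds and the number of solutions is constant on a residual set of inputs}, whatever the continuous state map.

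Their proof, the only one we know, passes through abstract dynamics. Inputs are extended to bi-infinite sequences, and the solutions are identified with the truncated global attractor of an autonomous system. Solutions are then counted by a result on left-invertible bundle maps, whose three hypotheses have to be verified. Continuity comes from a characterization of proper maps by nets, together with the theorem of Kuratowski and Fort on semi-continuous set-valued maps \cite{Fort,Kuratowski}, which is quoted from \cite{AubinFrankowska}. These steps are Propositions 2.1, 2.3, 4.2, and 4.5 and Lemmas 4.1 and A.1 in \cite{OR}.

Our proof invokes none of these results. It consists of two observations. First, \emph{the inputs that have a solution in a given closed ball form a closed set}. Away from the boundaries of countably many such sets, no solution can be lost under a small change of the input. Second, \emph{the inputs with the fewest solutions are dense}, because appending entries to an input creates no new solutions. An input away from those boundaries must therefore have the fewest solutions itself.

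Both observations have a history. Discarding the boundaries of countably many closed sets is the classical device behind the Kuratowski--Fort theorem; see \cite[Theorem 1.4.13]{AubinFrankowska} and, for a general principle of this kind, \cite{Kenderov}. Attaching the recent past of one input to another and comparing their solutions by a shift is the idea inside \cite[Proposition 4.5]{OR}, which generalizes a result of \cite{Manjunath}. For finite input alphabets, D\'iaz and Matias \cite[footnote 5]{DiazMatias} noted that the inputs over which the attractor is a single point are residual as soon as there is one. What we add is that the two observations, applied directly to left-infinite sequences, are the entire proof. They also give more: the input and output sequence spaces need not be complete, separable, or metrizable, and one explicit residual set serves for all conclusions and all readouts.

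The same closed sets lead to a new result, which the proof of the main theorem does not depend on. Under the hypotheses of \cite[Theorem 2.2]{OR}, if the least number of solutions is finite, then \emph{fading memory holds precisely at the inputs that attain it}. When that number is one, this goes back to \cite[Theorem 1]{Manjunath}. It follows that a constant finite number of solutions forces fading memory, as conjectured in \cite[Conjecture 2.1]{OR}. A two-state example shows that the conjecture fails for general input sequence spaces.

Sections \ref{sec_det} and \ref{sec_stoch} state the deterministic and the stochastic results. All proofs are in Section \ref{sec_proofs}, that of the main theorem in Section \ref{sec_main_proof}. Section \ref{sec_conclusion} contains closing remarks.

\subsection*{Conventions}

We write $\Z_-=\{\dots,-1,0\}$, and sizes $\#A$ of sets take values in $\{0,1,2,\dots,\infty\}$. A set is \emph{residual} if it contains a countable intersection of dense open sets. The boundary $\partial A$ of a closed set $A$ is closed and has empty interior, so removing countably many such boundaries leaves a residual set. In a separable metrizable space, we fix a metric and a countable dense subset. A \emph{basic ball} is a closed ball with center in that subset and positive rational radius. There are countably many basic balls, and every open set is a union of basic balls.

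\section{Deterministic state-space systems}
\label{sec_det}

Let $\Uc$, $\Xc$, $\Yc$ be Hausdorff spaces of inputs, states, and outputs. The shift $T$ deletes the last entry of a left-infinite sequence $\su=(u_t)_{t\in\Z_-}$, that is, $(T\su)_t=u_{t-1}$. We are given non-empty sets $\US\subseteq\Uc^{\Z_-}$, $\XS\subseteq\Xc^{\Z_-}$, and $\YS\subseteq\Yc^{\Z_-}$. Each equals its own preimage under $T$ and carries a topology at least as fine as the product topology, so each is Hausdorff. For $\su,\sv\in\US$ and $n\geq0$, put
\[
	\gamma^n(\sv,\su):=(\dots,v_{-1},v_0,u_{-n},\dots,u_0).
\]
This sequence lies in $\US$ because $T^{n+1}\gamma^n(\sv,\su)=\sv$. Of the four conditions in \cite[Assumption 2.1]{OR}, we retain only the last.

\begin{assumption}
\label{assmpt}
For all $\su,\sv\in\US$, we have $\gamma^n(\sv,\su)\to\su$ as $n\to\infty$.
\end{assumption}

\subsection{Echo states}

Let $f\colon\Xc\times\Uc\to\Xc$ be continuous. Let $h\colon\Xc\to\Yc$ be a readout whose entrywise application is a continuous map $\underline{h}\colon\XS\to\YS$, and put $H(\sx,\su):=(\underline{h}(\sx),\su)$. The sets of \emph{solutions} and of \emph{outputs} are
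\[
	\Sc:=\{(\sx,\su)\in\XS\times\US : x_t=f(x_{t-1},u_t)\text{ for all }t\in\Z_-\},
	\qquad \Oc:=H(\Sc).
\]
The set $\Sc$ is closed, since it is defined by equalities between continuous maps into a Hausdorff space. We write $\Sc(\su)$ and $\Oc(\su)$ for the sets of solutions and outputs with second component $\su$.

\begin{definition}
A set-valued map $S$ is \emph{upper hemi-continuous} at $z$ if every open set that contains $S(z)$ contains $S(z')$ for all $z'$ near $z$. It is \emph{lower hemi-continuous} at $z$ if every open set that meets $S(z)$ meets $S(z')$ for all $z'$ near $z$. Let $D(S)$ be the set of points at which both hold. The system has the \emph{fading memory property (FMP)} at the points of $D(\Sc)$, and the \emph{FMP in the outputs} at the points of $D(\Oc)$.
\end{definition}

Outputs are counted under the following condition from \cite{OR}, which we state in contrapositive form.

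\begin{definition}
The system \emph{distinguishes reachable states} if, for all $(\sx,\su),(\sx',\su)\in\Sc$ and all $a\in\Uc$,
\begin{equation}
\label{eq_dist}
	h(x_0)=h(x_0')\quad\Longrightarrow\quad h(f(x_0,a))=h(f(x_0',a)).
\end{equation}
\end{definition}

\subsection{Generic fading memory}

\begin{theorem}
\label{thrm_main}
Suppose $\XS$ is compact and metrizable. Then there is a residual set $R\subseteq\US$, independent of the readout, with the following properties.
\begin{enumerate}
\item[\upshape(i)] $R\subseteq D(\Sc)\cap D(\Oc)$.
\item[\upshape(ii)] Every $\su\in R$ satisfies $\#\Sc(\su)=\min_{\sv\in\US}\#\Sc(\sv)$. The same holds with $\Oc$ in place of $\Sc$ if the system distinguishes reachable states.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2.2]{OR}, where $\US$ and $\YS$ are also assumed to be Polish. When $\US$ is Polish, Baire's theorem makes $R$ dense, and we can then say exactly where the FMP holds.

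\begin{proposition}
\label{prop_exact}
Suppose $\XS$ is compact and metrizable and $\US$ is Polish. Suppose also, as in \cite[Assumption 2.1]{OR}, that the concatenation maps $\XS\times\Xc\to\XS$ and $\US\times\Uc\to\US$ are continuous. If $M:=\min_{\sv}\#\Sc(\sv)$ is finite, then
\[
	D(\Sc)=\{\su\in\US : \#\Sc(\su)=M\}.
\]
In particular, if $\#\Sc(\su)$ is constant and finite, then the FMP holds at every input. The same statements hold with $\Oc$ in place of $\Sc$ if the system distinguishes reachable states.
\end{proposition}

\begin{example}
Let $\Xc=\Uc=\{0,1\}$, $f(x,u)=ux$, and $\XS=\{0,1\}^{\Z_-}$, and use product topologies. An input with infinitely many zeros has only the zero solution. An input with finitely many zeros has exactly one more, namely $x_t=\prod_{s\leq t}u_s$. If $\US=\{0,1\}^{\Z_-}$, then Proposition \ref{prop_exact} says that the FMP holds precisely at the inputs of the first kind.

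Now let $\US$ consist of the inputs of the second kind only. This choice is admissible in \cite{OR}, with all bi-infinite extensions of these inputs, and every input has two solutions. The constant input $1$ is a limit of other inputs, but it is the only one that has a solution with $x_0=1$. The FMP fails there. Thus \cite[Conjecture 2.1]{OR} needs a hypothesis on $\US$ even when $\XS$ is compact.
\end{example}

\section{Stochastic state-space systems}
\label{sec_stoch}

In this section, $\US$, $\XS$, and $\YS$ are completely regular, and $\XS$ need not be compact. Let $\Pin$, $\Pstate$, and $\Pout$ be sets of Radon probability measures on $\US$, $\XS\times\US$, and $\YS\times\US$, with topologies at least as fine as the weak ones. Let $\pi$ be the projection onto $\US$. As in \cite[Section 3]{OR}, the push-forwards $\pi_*\colon\Pstate\to\Pin$ and $H_*\colon\Pstate\to\Pout$ are assumed to be well defined and continuous.

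A \emph{stochastic solution} is the joint law of states and inputs that satisfy the recursion almost surely. The stochastic solutions and outputs for an input law $\Xi\in\Pin$ are therefore
\[
	\StochSol(\Xi):=\{\mu\in\Pstate : \mu(\Sc)=1,\ \pi_*\mu=\Xi\},
	\qquad \StochOut(\Xi):=H_*(\StochSol(\Xi)).
\]

\begin{theorem}
\label{thrm_stoch}
Suppose $\pi_*\colon\Pstate\to\Pin$ is a closed map, and let $S$ be $\StochSol$ or $\StochOut$. If every $S(\Xi)$ is a singleton, then $D(S)=\Pin$. If $\Pstate$ is separable and metrizable, then $D(S)$ is residual, whatever the sizes of the sets $S(\Xi)$.
\end{theorem}

In words, the stochastic ESP implies the stochastic FMP, and the latter holds generically. This contains \cite[Theorem 3.1]{OR}, where $\pi_*$ is proper and, for the second statement, $\Pin$ and $\Pstate$ are Polish.

\section{Proofs of results on state-space systems}
\label{sec_proofs}

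For the identity readout, outputs are solutions and \eqref{eq_dist} holds trivially. It therefore suffices to treat outputs.

\subsection{Proof of generic fading memory}
\label{sec_main_proof}

\begin{proof}[Proof of Theorem \ref{thrm_main}]
For $F\subseteq\XS\times\US$, let $p(F):=\{\su\in\US : \Sc(\su)\cap F\neq\emptyset\}$. If $F$ is closed, then so is $p(F)$. Indeed, if the closed set $\Sc\cap F$ misses $\XS\times\{\su\}$, then by compactness of $\XS$ it misses $\XS\times V$ for some neighborhood $V$ of $\su$. Hence
\[
	R:=\US\setminus\bigcup_{B}\partial\,p(B\times\US),
\]
where $B$ runs over the basic balls of $\XS$, is residual.

(i) Let $W\subseteq\YS\times\US$ be open. The inputs $\sv$ with $\Oc(\sv)\not\subseteq W$ form the closed set $p(H^{-1}(W^c))$, so $\Oc$ is upper hemi-continuous everywhere. Now let $\su\in R$, and suppose $W$ contains $H(\sx,\su)$ for some $(\sx,\su)\in\Sc$. Choose a basic ball $B\ni\sx$ and a neighborhood $V$ of $\su$ with $H(B\times V)\subseteq W$. The input $\su$ lies in $p(B\times\US)$ but not on its boundary. So $V\cap p(B\times\US)$ is a neighborhood of $\su$, and every input in it has an output in $W$.

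(ii) Deleting last entries maps $\Oc(\su)$ into $\Oc(T\su)$ for every input $\su$. This map is injective: two outputs for $\su$ that agree at time $-1$ also agree at time $0$, by \eqref{eq_dist} applied to the shifted solutions with $a=u_0$. Let $\sv$ be an input with the least number $M$ of outputs. Deleting $n+1$ entries gives
\[
	\#\Oc(\gamma^n(\sv,\su))\leq\#\Oc(\sv)=M\qquad\text{for all }\su\in\US,\ n\geq0.
\]
By Assumption \ref{assmpt}, the inputs with $M$ outputs are thus dense. Suppose some $\su\in D(\Oc)$ had more than $M$ outputs. Then $M$ is finite, and we can surround $M+1$ of them by disjoint open sets. Every input near $\su$ has an output in each of these sets, which contradicts density. So $\#\Oc(\su)=M$ on $D(\Oc)$, and $D(\Oc)$ contains $R$.
\end{proof}

\subsection{Proof for finitely many solutions}

We keep $p$ and $R$ from the previous proof. The idea is to separate the outputs at one generic input and to pull the separation back along the recursion.

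\begin{proof}[Proof of Proposition \ref{prop_exact}]
Let $M:=\min_{\sv}\#\Oc(\sv)<\infty$. We have just seen that every input in $D(\Oc)$ has $M$ outputs and that $\Oc$ is upper hemi-continuous. It remains to prove lower hemi-continuity at an input $\su$ with $M$ outputs.

By Baire's theorem, there is some $\sw\in R$. Take $M$ solutions for $\sw$ with distinct outputs, and enclose their state sequences in basic balls $B_1,\dots,B_M$ whose images under $\underline{h}$ are pairwise disjoint. Since $\sw\in R$, it lies in the interior $V$ of $\bigcap_i p(B_i\times\US)$. By Assumption \ref{assmpt}, we can fix $n$ with $\gamma^n(\su,\sw)\in V$.

Let $E\colon\XS\times\US\to\XS\times\US$ be obtained by applying the maps
\[
	(\sx,\sv)\mapsto\big((\dots,x_{-1},x_0,f(x_0,a)),\,(\dots,v_{-1},v_0,a)\big)
\]
successively for $a=w_{-n},\dots,w_0$. Then $E$ is continuous and maps $\Sc(\sv)$ onto $\Sc(\gamma^n(\sv,\sw))$ for every $\sv$. Hence the sets $C_i:=\Sc\cap E^{-1}(B_i\times\US)$ are closed, and each $p(C_i)$ contains the open neighborhood $\{\sv : \gamma^n(\sv,\sw)\in V\}$ of $\su$.

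By \eqref{eq_dist}, two solutions with the same image under $H$ have the same image under $H\circ E$. The $M$ sets $H(C_i)$ are therefore pairwise disjoint. Each of them meets the $M$-element set $\Oc(\su)$, so they divide it into singletons. Consequently, if an open set $W$ meets $\Oc(\su)$, then it contains $\Oc(\su)\cap H(C_i)$ for some $i$, and the closed set $p(C_i\setminus H^{-1}(W))$ omits $\su$. Thus $p(C_i)\setminus p(C_i\setminus H^{-1}(W))$ is a neighborhood of $\su$, and every input in it has an output in $W$.
\end{proof}

\subsection{Proof for stochastic solutions}

\begin{proof}[Proof of Theorem \ref{thrm_stoch}]
We first check that $\Sigma:=\{\mu\in\Pstate : \mu(\Sc)=1\}$ is closed. A Radon measure $\mu\in\Pstate\setminus\Sigma$ gives positive mass to a compact set $K$ disjoint from the closed set $\Sc$. By complete regularity, some bounded continuous $g\geq0$ vanishes on $\Sc$ and is positive on $K$. Then $\{\nu\in\Pstate : \int g\,d\nu>0\}$ is a neighborhood of $\mu$ that misses $\Sigma$.

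It follows that $q(F):=\pi_*(\Sigma\cap F)$ is closed for every closed $F\subseteq\Pstate$. Let $W\subseteq\Pout$ be open. The laws $\Xi$ with $\StochOut(\Xi)\not\subseteq W$ form the closed set $q(H_*^{-1}(W^c))$, which gives upper hemi-continuity everywhere. This proves the first statement, because a singleton meets $W$ exactly when it is contained in $W$.

For the second statement, remove from $\Pin$ the boundaries of the sets $q(B)$, where $B$ runs over the basic balls of $\Pstate$. Let $\Xi$ belong to the residual set that remains, and suppose $H_*\mu\in W$ for some $\mu\in\StochSol(\Xi)$. Choose a basic ball with $\mu\in B\subseteq H_*^{-1}(W)$. Then $q(B)$ is a neighborhood of $\Xi$, and every law in it has a stochastic output in $W$.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

Generic fading memory uses nothing about the recursion except that its solutions form a closed set. The dynamics enter only in the count, through the fact that an output is determined by its past. When the least number of solutions is finite and the inputs form a Polish space, counting solutions is enough to decide whether fading memory holds at a given input.

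Our argument does not address the open questions in \cite{OR} on causal stochastic solutions. Conditional independence need not survive weak limits, so the closedness with which each of our proofs begins is not available there.

\end{document}
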